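\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{center}
\textbf{\large Quadratic tests and maximal maxisets\\ for signal detection in inverse problems}
\\[3mm]
Claude. Autonomous unpublished manuscript
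\end{center}

\begin{abstract}
In the Gaussian sequence model at a fixed noise level, the maxiset of a test is the set of signals that it detects with a prescribed power. We prove that every test based on a convex quadratic statistic has a maximal maxiset: no other test of the same level detects all of these signals. We also prove a converse for tests that use finitely many coordinates and are even, unbiased, or have a bounded acceptance region. If the maxiset of such a test is maximal for arbitrarily small Type-II errors, then the test is quadratic. Thus the direct and inverse $\chi^2$ tests cannot be improved in this sense, and neither can the white noise versions of the Cram\'er--von Mises and Anderson--Darling tests. The white noise Kolmogorov--Smirnov test can be improved at every power.
\end{abstract}

\section{Introduction}

The maxiset paradigm ranks statistical procedures by inclusion. One procedure is better than another if it succeeds wherever the other does, and somewhere else too. This idea was developed for estimation, see \cite{KP2002}, and was carried over to signal detection by \cite{ACFM2018}. It raises a basic question: which tests cannot be beaten? The aim of this paper is to answer it exactly, at a fixed noise level and against all competitors.

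We work with the Gaussian sequence space model
\begin{equation}\label{eq:model}
y_k=b_k\theta_k+\varepsilon\xi_k,\qquad k\in\mathbb N^*.
\end{equation}
Here $\theta\in l_2(\mathbb N^*)$ is unknown, with no sign constraint, $(b_k)$ is a known bounded sequence of positive numbers, $\varepsilon>0$ is known, and the $\xi_k$ are independent standard Gaussian variables. This is the inverse problem $Y=Af+\varepsilon\xi$ written in the singular basis of $A$. The null hypothesis is $\theta=0$.

The standard tests for this problem use weighted sums of squares. They are asymptotically minimax over many smoothness classes \citep{Ermakov1990,ISS2012}. The choice between the direct weights $1$ and the inverse weights $b_k^{-2}$ is studied by \cite{LLM2011} from the minimax side. \cite{ACFM2018} describe and compare the maxisets of these two tests up to constants. With a different, asymptotic definition, \cite{Ermakov2017,Ermakov2020} finds the maxisets of several classical tests. These works do not decide whether some other test detects every signal that a given test detects, and more.

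Classical decision theory does not decide it either. Tests with convex acceptance regions are admissible \citep{Birnbaum1955,Stein1956}, but the proof only finds a distant alternative at which a competitor has less power, and both tests may detect that alternative. Quadratic tests have local optimality properties \citep{Isaacson1951,BM1992}, but these concern alternatives too weak to be detected. Many quadratic tests are Bayes for Gaussian priors, which also charge undetected signals. The unweighted $\chi^2$ test is an exception. Its power is constant on spheres, and rotation invariance shows that it is optimal on each of them \citep{Wald1943}. With unequal weights this symmetry is lost, and the power contours have no simple form.

We prove the following results.
\begin{itemize}
\item Every test based on a convex quadratic statistic, in finitely or infinitely many coordinates, is the unique minimax test against its own maxiset. This holds for all levels, all powers above the level, and all noise levels. A finite-sample version holds in exponential families.
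\item This property characterizes quadratic tests, among the tests that use finitely many coordinates and are even, unbiased, or have a bounded acceptance region. Every other test of this kind is beaten once the prescribed Type-II error is small enough.
\end{itemize}
The first result comes from a maximum principle for the ratio of two Type-II errors. The second is a rigidity theorem. We show that the boundary of the acceptance region extends to a complex hypersurface that avoids its complex outer normals, and that this forces the region to be an ellipsoid.

Section~\ref{s:2} gives the definitions. Section~\ref{s:3} states the main results (Theorems~\ref{th:1} and~\ref{th:2}). Section~\ref{s:4} applies them to the direct and inverse approaches and to other classical tests. After a short conclusion in Section~\ref{s:5}, the proofs are gathered in Section~\ref{s:6}.

\section{Signal detection at a fixed noise level}\label{s:2}

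\subsection{Tests and their errors}

Put $x_k=y_k/\varepsilon$ and $v_k=b_k\theta_k/\varepsilon$, so that $x=v+\xi$. For any $v\in l_2(\mathbb N^*)$, let $\PP_v$ be the law of $v+\xi$. These laws have the same null sets, and we identify tests that agree almost everywhere. For a prior $\pi$ we write $\PP_\pi=\int\PP_v\,d\pi(v)$. We identify $\R^d$ with the sequences that vanish after rank $d$.

A test is a measurable function $\Delta$ of $x$ with values in $[0,1]$, the probability of rejection. Its Type-II error is
\[
h_\Delta(v)=\E_v(1-\Delta),
\]
which is continuous on $l_2(\mathbb N^*)$. Throughout, $\alpha\in(0,1)$ is fixed and $\beta\in(0,1-\alpha)$. The test has level $\alpha$ if $\E_0\Delta\le\alpha$. It is even if $\Delta(-x)=\Delta(x)$, and unbiased if $h_\Delta\le h_\Delta(0)$.

\subsection{Inverse, direct and other quadratic tests}

\begin{definition}\label{def:quad}
Let $(e_k)$ be a finite or infinite orthonormal system of $l_2(\mathbb N^*)$, and let $X_k=\ip{x}{e_k}$. A convex quadratic statistic is a sum
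\[
Q=\sum_k\big(w_k(X_k^2-1)+u_kX_k\big),\qquad w_k\ge0,\quad 0<\sum_k(w_k^2+u_k^2)<\infty .
\]
The associated quadratic test is $\one_{\{Q>t\}}$, where $\PP_0(Q>t)=\alpha$.
\end{definition}

Up to an additive constant, every nonconstant convex polynomial of degree at most two in $x_1,\dots,x_d$ has this form. In particular, the inverse and direct tests
\[
\Delta^{IP}_D=\one\Big\{\sum_{k\le D}b_k^{-2}y_k^2>t_{\alpha}\Big\},\qquad
\Delta^{DP}_D=\one\Big\{\sum_{k\le D}y_k^2>s_{\alpha}\Big\}
\]
are quadratic when their thresholds are the exact null quantiles.

For further examples, let $\phi_1,\phi_2,\dots$ be the Schauder tent functions, that is, the primitives of the mean zero Haar functions on $[0,1]$. Put
\begin{equation}\label{eq:bridge}
Y(s)=\sum_k x_k\phi_k(s),\qquad s\in[0,1].
\end{equation}
Under $\PP_0$ this is a Brownian bridge. The Cram\'er--von Mises statistic $\int Y(s)^2ds$ and the Anderson--Darling statistic $\int Y(s)^2/(s(1-s))\,ds$ define quadratic tests. The Kolmogorov--Smirnov test uses $\sup|Y|$.

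\subsection{Maximal maxisets}

\begin{definition}\label{def:ms}
The maxiset of a test $\Delta$ at the noise level $\varepsilon$ is
\[
MS_\beta(\Delta)=\{\theta\in l_2(\mathbb N^*):\ h_\Delta(b\theta/\varepsilon)\le\beta\}.
\]
A level-$\alpha$ test is $\beta$-maximal if no level-$\alpha$ test has a strictly larger maxiset.
\end{definition}

\begin{remark}
For a family of tests $(\Delta_\varepsilon)$ and a rate $r=(r_\varepsilon)$, the maxiset of \cite{ACFM2018} is
\[
\bigcap_\varepsilon\big(\{\|\theta\|<r_\varepsilon\}\cup MS_\beta(\Delta_\varepsilon)\big).
\]
For two families of level-$\alpha$ tests, these sets are nested for all positive functions $r$ if and only if the sets of Definition~\ref{def:ms} are nested for all $\varepsilon$. Indeed, given $\theta\neq0$, take $r_\varepsilon=\|\theta\|$ at one noise level and $r_\varepsilon=2\|\theta\|$ at the others. Our results concern this exact order. They do not concern inclusions at one given rate or up to constants.
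\end{remark}

\section{Testing procedures with maximal maxisets}\label{s:3}

\subsection{Quadratic tests are maximal}

\begin{theorem}\label{th:1}
Let $\Delta$ be a quadratic test and $\beta\in(0,1-\alpha)$. If a level-$\alpha$ test $\psi$ satisfies $MS_\beta(\Delta)\subset MS_\beta(\psi)$, then $\psi=\Delta$ almost everywhere. In particular, $\Delta$ is $\beta$-maximal for every $\beta\in(0,1-\alpha)$.
\end{theorem}

Equivalently, $\Delta$ is the only level-$\alpha$ test whose maximal Type-II error over $MS_\beta(\Delta)$ is at most $\beta$. No weight has to be small, and the statistic need not be close to Gaussian.

In finite dimension the argument uses neither normality nor the shape of the maxiset.

\begin{proposition}\label{pr:exp}
Let $X$ be an $\R^d$-valued statistic on a probability space with law $P_0$, and let $dP_v\propto e^{\ip vX}dP_0$. Let $U$ be a bounded open neighbourhood of $0$ whose closure is interior to the natural parameter set. Let $q$ be a convex polynomial of degree at most two with $P_0(q(X)<t)>0$. Let $\Delta$ be a test equal to $1$ on $\{q(X)>t\}$ and to $0$ on $\{q(X)<t\}$. If a test $\psi$ satisfies
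\[
E_0\psi\le E_0\Delta\qquad\text{and}\qquad E_v\psi\ge E_v\Delta\quad\text{for all }v\in\partial U,
\]
then $\psi=\Delta$ almost everywhere on $\{q(X)\ne t\}$.
\end{proposition}

This applies, for every sample size, to Pearson's $\chi^2$ test, to Neyman's smooth test, and to the score test of any simple hypothesis in a regular exponential family.

\subsection{A characterization of quadratic tests}

At one value of $\beta$, maximality is described by the usual duality between minimax tests and least favourable priors.

\begin{proposition}\label{pr:bayes}
Let $\Delta$ be a level-$\alpha$ test that depends only on $x_1,\dots,x_d$. It is $\beta$-maximal if and only if it is most powerful at level $\alpha$ against $\PP_\pi$ for some probability $\pi$ on the contour $\{v\in\R^d:h_\Delta(v)=\beta\}$. If it is not $\beta$-maximal, there are $\beta'<\beta$ and a level-$\alpha$ test $\psi$ with $MS_\beta(\Delta)\subset MS_{\beta'}(\psi)$.
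\end{proposition}

\begin{remark}
For a quadratic test the prior is a harmonic measure. Suppose that $\Delta=\one_{\{q(x)>t\}}$, where $q$ is a strictly convex quadratic polynomial on $\R^d$ with $q(0)=0$. Let $B$ be the Brownian motion with drift such that $\E e^{\ip x{B_s}}=e^{sq(x)}$. Let $\tau$ be its exit time from the bounded set $\{h_\Delta>\beta\}$, and put $\nu(A)=\E[e^{-t\tau}\one_{\{B_\tau\in A\}}]$. Wald's identity gives
\[
\int e^{\ip vx}d\nu(v)=\E^{x}e^{(q(x)-t)\tau},
\]
where $\E^x$ refers to the motion exponentially tilted by $x$. The right-hand side exceeds $1$ exactly when $q(x)>t$. So one may take $d\pi\propto e^{\|v\|^2/2}d\nu$.
\end{remark}

\begin{example}\label{ex:cosh}
One value of $\beta$ does not force a test to be quadratic. Let $d\ge2$. The most powerful test against the uniform prior on the $2d$ points of the coordinate axes at distance $r$ from $0$ rejects for large $\sum_{k\le d}\cosh(rx_k)$. It is not quadratic. By symmetry its Type-II error has a common value $\beta(r)$ at these points, so it is $\beta(r)$-maximal. By continuity, $\beta(r)$ takes every value in $(0,1-\alpha)$.
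\end{example}

The test of this example is tuned to $\beta$. The next theorem shows that it cannot remain maximal as $\beta\to0$, and that the same is true very generally.

\begin{theorem}\label{th:2}
Let $\Delta$ be a level-$\alpha$ test that depends only on $x_1,\dots,x_d$. Assume that it is even, or unbiased, or equal to $1$ outside a bounded subset of $\R^d$. The following assertions are equivalent.
\begin{enumerate}
\item[(a)] $\Delta$ is a quadratic test whose statistic is a polynomial in $x_1,\dots,x_d$.
\item[(b)] $\Delta$ is $\beta$-maximal for every $\beta\in(0,1-\alpha)$.
\item[(c)] $\Delta$ is $\beta$-maximal for arbitrarily small values of $\beta$.
\item[(d)] For arbitrarily large values of $r$, no level-$\alpha$ test is strictly more powerful than $\Delta$ at every $\theta\in\R^d$ with $\|\theta\|=r$.
\end{enumerate}
\end{theorem}

Assertion (d) should be compared with the proof of admissibility in \cite{Birnbaum1955} and \cite{Stein1956}. There, a test with a convex acceptance region beats each fixed competitor at some distant alternative. Under the assumptions of Theorem~\ref{th:2}, a nonquadratic test is nevertheless beaten on the whole of each sufficiently distant sphere, by a competitor that depends on the radius.

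\section{Comparison of classical procedures}\label{s:4}

We first return to the direct and inverse approaches.

\begin{proposition}\label{pr:IPDP}
Let $D,D'\ge1$ and $\beta\in(0,1-\alpha)$. Neither of the sets $MS_\beta(\Delta^{IP}_D)$ and $MS_\beta(\Delta^{DP}_{D'})$ contains the other, except when $D=D'$ and $b_1=\dots=b_D$. In that case the tests coincide.
\end{proposition}

Proposition 4.1 of \cite{ACFM2018} states an inclusion in favour of the direct test. It deals with maxisets under a decimation constraint, and it measures separation by $\|\theta\|$ for one test and by $\|b\theta\|$ for the other. Proposition~\ref{pr:IPDP} shows that when the detected signals themselves are compared, each approach finds some that the other misses.

Many other standard procedures can be improved, and at every power.

\begin{proposition}\label{pr:not}
The following level-$\alpha$ tests are not $\beta$-maximal for any $\beta\in(0,1-\alpha)$.
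\begin{enumerate}
\item The test that rejects for large $\|(x_1,\dots,x_d)\|_p$, where $d\ge2$, $1\le p\le\infty$ and $p\ne2$.
\item An aggregated test $\max_{i\le m}\one_{\{q_i(x)>0\}}$, where the $q_i$ are nonconstant convex polynomials of degree at most two on $\R^d$ and $d\ge2$, provided that its acceptance region is bounded and that it differs from each of its $m$ components.
\item The Kolmogorov--Smirnov test based on \eqref{eq:bridge}.
\end{enumerate}
\end{proposition}

Item 2 covers Bonferroni combinations of the direct and inverse tests, or of finitely many $\chi^2$ tests of different dimensions, unless they reduce to one component.

\section{Conclusion}\label{s:5}

Admissibility does not separate quadratic tests from other tests with convex acceptance regions. The maxiset order does. Each choice of weights gives a test that cannot be improved, so a choice between weights always trades some signals for others. In the setting of Theorem~\ref{th:2}, no other test has this property at all powers.

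The converse has limits. We have not proved it for general tests that use infinitely many coordinates, or for tests that satisfy none of its three alternative assumptions. We do not know whether maximality at infinitely many values of $\beta$, bounded away from $0$, forces a test to be quadratic. Nor have we measured the size of the possible improvements, and we make no claim that they change separation rates.

Some related work should be mentioned. \cite{GKS1963} asked whether Hotelling's test is minimax on its own power contours, and looked for a prior on such a contour. \cite{KMS2025} search numerically for priors that make a given test optimal. Theorem~\ref{th:2} resembles the theorem of \cite{Berenstein1980} on Schiffer's problem, in which an overdetermined equation that is solvable at infinitely many frequencies forces a domain to be a disc. Our proof does not use that result.

\section{Proofs}\label{s:6}

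\subsection{Technical results}

The first lemma is the second order condition behind the local theory of \cite{Isaacson1951}. We shall apply it at the alternative where a ratio of Type-II errors is largest, as in the generalized maximum principle for elliptic equations \citep{PW1967}.

\begin{lemma}\label{le:max}
Let $(P_v)$ be the exponential family generated by a statistic $X$, let $g$ be a bounded random variable, and let $q$ be a convex polynomial of degree at most two. Suppose that $v\mapsto E_vg$ has a local maximum equal to $0$ at an interior point $v^*$ of the natural parameter set. Then $E_{v^*}[g\,q(X)]\le0$.

If $X=(X_0,X')$ and $q(X)=u_0X_0+\tilde q(X')$ with $u_0\ge0$, it is enough that $v^*$ be a local maximum relative to $\{v_0\ge v_0^*\}$.
\end{lemma}

\begin{proof}
The function $v\mapsto E_0[ge^{\ip vX}]$ has the sign of $E_vg$. So it also has a local maximum equal to $0$ at $v^*$. Its value, gradient and Hessian give $E_{v^*}g=0$ and $E_{v^*}[gX]=0$, and show that $E_{v^*}[gXX^\top]$ is negative semidefinite. The Hessian of $q$ is positive semidefinite, and the inequality follows. In the second case the same holds with $X'$ in place of $X$, and the one-sided derivative gives $E_{v^*}[gX_0]\le0$.
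\end{proof}

The second lemma is a version of the existence theorem for least favourable priors \citep{Lehmann1952}. In it, one observes $v+W$ in a separable Banach space $\mathcal B$, and $\PP_v$ and $h_\psi(v)$ are defined for all $v\in\mathcal B$ and all Borel tests $\psi$.

\begin{lemma}\label{le:lfp}
Let $T\subset\mathcal B$ be closed and nonempty, with $0\notin T$. Let $w:T\to(0,1]$ be continuous with $\inf w>0$. Let $\Delta$ be a level-$\alpha$ test with $h_\Delta\le w$ on $T$. Then one of the following holds.
\begin{enumerate}
\item[(i)] Some level-$\alpha$ test $\psi$ satisfies $\sup_Th_\psi/w<1$.
\item[(ii)] $\Delta$ is most powerful at level $\alpha$ against $\PP_\pi$, for a probability $\pi$ carried by $T\cap\{h_\Delta=w\}$.
\end{enumerate}
Suppose that $\mathcal B=\R^d$ and that $W$ is standard Gaussian. Then in case (ii) the most powerful test is unique, it has size $\alpha$, and
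\begin{equation}\label{eq:F}
\Delta=\one_{\{F>1\}},\qquad F(x)=\int e^{\ip vx}d\nu(v),
\end{equation}
where $d\nu$ is a positive multiple of $e^{-\|v\|^2/2}d\pi$. The function $F$ is entire and nonconstant.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the convex set of level-$\alpha$ tests $\psi$ such that $1-\psi$ is upper semicontinuous with compact support. For $\psi\in\mathcal C$, the function $h_\psi$ is upper semicontinuous by Fatou's lemma. Each set $\{h_\psi\ge\delta\}$ with $\delta>0$ is compact. Indeed, it lies in $\operatorname{supp}(1-\psi)-C$ whenever $C$ is compact and $\PP(W\notin C)<\delta$.

Embed $T$ in a compact metric space $\hat T$. Since $T$ is Polish, it is a Borel subset. Extended by $0$, the function $h_\psi/w$ is upper semicontinuous on $\hat T$. The minimax theorem of \cite{Fan1953} applies to a payoff that is affine in both variables and upper semicontinuous in a variable ranging over a compact convex set. It gives
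\[
\inf_{\psi\in\mathcal C}\sup_T\frac{h_\psi}w=\max_\mu\inf_{\psi\in\mathcal C}\int_T\frac{h_\psi}w\,d\mu ,
\]
where $\mu$ ranges over the probabilities on $\hat T$. If (i) fails, this value is at least $1$. Take a maximizing $\mu$ and normalize $w^{-1}\mu|_T$. This gives a probability $\pi$ on $T$ with
\begin{equation}\label{eq:lfp}
\int h_\psi\,d\pi\ge\int w\,d\pi\qquad\text{for all }\psi\in\mathcal C .
\end{equation}

Now let $\psi$ be any level-$\alpha$ test and $\delta\in(0,1)$. The function $g=1-(1-\delta)\psi$ has $\E_0g>1-\alpha$. By Lusin's theorem, $1-g\one_C\in\mathcal C$ for a suitable compact set $C$. The Type-II error of this test is at most $h_\psi+\delta$. So \eqref{eq:lfp} holds for all level-$\alpha$ tests. Since $h_\Delta\le w$ on $T$, we get (ii).

In $\R^d$, the likelihood ratio $\int e^{\ip vx-\|v\|^2/2}d\pi(v)$ is entire. Its Laplacian is positive because $0\notin T$. Hence its level sets are null, and the Neyman--Pearson lemma gives the last assertions.
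\end{proof}

We shall use the following facts about a nonconstant entire function $F$ as in \eqref{eq:F}, when the convex set $K=\{x\in\R^d:F(x)\le1\}$ has interior points. By convexity and analyticity, $\inte K=\{F<1\}$ and $\partial K=\{F=1\}$, and $\nabla F\neq0$ on $\partial K$. So $\partial K$ is a real analytic hypersurface. Moreover,
\begin{equation}\label{eq:tube}
|F(z)|\le F(\re z)<1\qquad\text{for }z\in\inte K+i\R^d .
\end{equation}

The next two lemmas are the core of Theorem~\ref{th:2}. Let $\Sph$ be the unit sphere of $\R^d$. For a compact convex body $K$ with smooth boundary and positive principal curvatures, let $a(n)$ be the boundary point with outer normal $n\in\Sph$. It is a smooth function of $n$. An entire function $G$ has finite order if $\log|G(z)|\le C(1+\|z\|)^{N}$ for some $C$ and $N$.

\begin{lemma}\label{le:ell}
Let $K\subset\R^d$, $d\ge2$, be such a body. Let $G$ be an entire function of finite order on $\C^d$ with no zero in $\inte K+i\R^d$. Suppose that, for every $n\in\Sph$, the function $\zeta\mapsto G(a(n)+\zeta n)$ has a simple zero at $0$ and no other zero with $\re\zeta\ge0$. Then $K$ is an ellipsoid.
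\end{lemma}

\begin{proof}
We may assume that $0\in\inte K$ and $G(0)=1$. Near $0$, write $\log G=\sum_{k\ge1}L_k$, where $L_k$ is a homogeneous polynomial of degree $k$. We shall compute $L_k$ by a Cauchy integral over complex lines that are bent so as to follow the normals of $K$.

\medskip\noindent\emph{Step 1: the bent lines.}
Put $\lambda(n)=\ip{a(n)}n>0$ and $a^\perp(n)=a(n)-\lambda(n)n$. Choose $\sigma>0$ so small that, for all $n$, we have $\ell(n):=\lambda(n)-\sigma>0$ and $a(n)-sn\in\inte K$ for $0<s\le2\sigma$. Define
\[
\eta(s,n)=\min\{s/\ell(n),1\}\,a^\perp(n)\quad(s\ge0),\qquad \eta(s,n)=\eta(-s,-n)\quad(s\le0),
\]
and
\[
z(\zeta,n)=\zeta n+\eta(\re\zeta,n),\qquad(\zeta,n)\in\C\times\Sph .
\]
The vector $\eta$ is real and orthogonal to $n$. It is bounded, Lipschitz and piecewise smooth, and it vanishes at $s=0$. Also $z(-\zeta,-n)=z(\zeta,n)$.

For $0\le\re\zeta\le\ell(n)$, the real part of $z$ lies on the segment from $0$ to $a(n)-\sigma n$. For $\re\zeta\ge\ell(n)$, we have $z=a(n)+(\zeta-\lambda(n))n$. By the assumptions, $G(z(\zeta,n))$ therefore vanishes only at $\zeta=\lambda(n)$ and at $\zeta=-\lambda(-n)$.

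Cut the $\zeta$-plane along $[\lambda(n),\infty)$ and $(-\infty,-\lambda(-n)]$. The cut planes are star-shaped about $0$. So $G(z(\zeta,n))$ has a jointly continuous logarithm $f(\zeta,n)$ on them, with $f(0,n)=0$. Let $f_+$ and $f_-$ be its values on a cut from above and from below. Both zeros are simple, so
\begin{equation}\label{eq:jump}
f_+-f_-=-2\pi i\ \text{ on the right cut},\qquad f_--f_+=-2\pi i\ \text{ on the left cut}.
\end{equation}

\medskip\noindent\emph{Step 2: there is $N$ such that $f=O(\rho^N)$ on $|\zeta|=\rho$ as $\rho\to\infty$, uniformly in $n$.}
Let $K'\subset\inte K$ be the compact convex hull of $0$ and the points $a(n)-\sigma n$. For $x\in K'$ and $n\in\Sph$, put $g(\zeta)=G(x+\zeta n)$. Uniformly in $x$ and $n$, we have $\log|g(\zeta)/g(0)|\le C\rho^{N_0}$ on $|\zeta|\le4\rho$, for $\rho\geq1$. By Jensen's formula, $g$ has $O(\rho^{N_0})$ zeros $\zeta_i$ in $|\zeta|\le2\rho$. Landau's lemma \citep[Section 3.9]{Titchmarsh} then states that
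\[
\frac{g'(\zeta)}{g(\zeta)}=\sum_i\frac1{\zeta-\zeta_i}+O(\rho^{N_0-1}),\qquad|\zeta|\le\rho .
\]
So $\log g$ changes by $O(\rho^{N_0+1})$ along any path from $0$ of length $O(\rho)$ whose distance from the zeros is bounded below.

If $-\ell(-n)\le\re\zeta\le\ell(n)$, take $x=\re z(\zeta,n)$ and follow the imaginary axis. The zeros of $g$ are at distance at least $\operatorname{dist}(K',\partial K)$ from it. If $\re\zeta>\ell(n)$, take $x=a(n)-\sigma n$. The only zero of $g$ with real part above $-\sigma$ is then $\sigma$. Join $0$ to $\zeta-\ell(n)$ along the imaginary axis and then along a circular arc centred at $0$, without crossing the cut. The remaining case is symmetric. The starting values of $f$ are bounded by compactness, which proves the claim.

\medskip\noindent\emph{Step 3: a closed form.}
We have $\sum_jz_j^2=\zeta^2+\|\eta\|^2$. For $\zeta\ne0$, the number $1+\|\eta\|^2/\zeta^2$ is never in $(-\infty,0]$, because $\eta=0$ when $\zeta$ is imaginary. With the principal square root,
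\[
\omega(\zeta,n)=\zeta\sqrt{1+\|\eta\|^2/\zeta^2}
\]
is thus a continuous nonvanishing square root of $\sum_jz_j^2$, and $\omega\sim\zeta$ at infinity.

Fix an integer $k>N$ and a homogeneous polynomial $P$ of degree $m$. On $(\C\setminus\{0\})\times\Sph$ consider the $d$-form
\[
\Omega=P(z)\,\omega^{-m-k-d}\,dz_1\wedge\dots\wedge dz_d .
\]
Off the cuts, $f\Omega$ is locally the pull-back of a holomorphic $d$-form on $\C^d$, so it is closed. Orient $\Sph$, with surface measure $dn$, so that the map $z=\zeta n$ gives $dz_1\wedge\dots\wedge dz_d=\zeta^{d-1}d\zeta\wedge dn$.

Let $I(\rho)$ be the integral of $f\Omega$ over $\{|\zeta|=\rho\}\times\Sph$. By Step 2, $I(\rho)=O(\rho^{N-k})\to0$. Apply Stokes' theorem on the cut region $r\le|\zeta|\le\rho$, with $r$ small. The terms on the interfaces between smooth pieces cancel. The tips of the cuts contribute nothing, since $f$ has only a logarithmic singularity there. Using \eqref{eq:jump} and letting $\rho\to\infty$, we get
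\begin{equation}\label{eq:stokes}
I(r)=-2\pi i\,(J_++J_-),
\end{equation}
where $J_+$ and $J_-$ are the integrals of $\Omega$ over the right and left cuts, each traversed from its tip to infinity.

\medskip\noindent\emph{Step 4: evaluation.}
Replace $\eta$ by $\mu\eta$, $0\le\mu\le1$, in the definitions of $z$ and $\omega$. This is a homotopy of the closed cycle $\{|\zeta|=r\}\times\Sph$. Along it, $\omega$ does not vanish and $z$ stays in a small ball where $\log G$ is holomorphic. So $I(r)$ may be computed at $\mu=0$:
\[
I(r)=\int_\Sph P(n)\oint\log G(\zeta n)\,\zeta^{-k-1}d\zeta\,dn=2\pi i\int_\Sph P(n)L_k(n)\,dn .
\]
On the right cut, $(s,n)\mapsto a(n)+(s-\lambda(n))n$ is an orientation preserving parametrization of $\R^d\setminus K$, and $\omega=\|z\|$. Let $A$ be the gauge of $K$, so that $K=\{A\le1\}$. Polar coordinates give
\[
J_+=\int_{\R^d\setminus K}P(x)\|x\|^{-m-k-d}dx=\frac1k\int_\Sph P(n)A(n)^k\,dn .
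\]
On the left cut, $x=-z$ runs in the same way over $\R^d\setminus(-K)$, and $\omega=-\|x\|$. Hence $\Omega=(-1)^kP(x)\|x\|^{-m-k-d}dx$ there. With $B(x)=-A(-x)$, this gives $J_-=k^{-1}\int_\Sph PB^k\,dn$.

Polynomials are dense in $C(\Sph)$. So \eqref{eq:stokes} and positive homogeneity give
\[
p_k:=A^k+B^k=-kL_k\quad\text{on }\R^d,\qquad\text{for every }k>N .
\]

\medskip\noindent\emph{Step 5: conclusion.}
For $k>N$, the function $(AB)^k=(p_k^2-p_{2k})/2$ is a polynomial. So $AB$ is a rational function with a polynomial power, and it is a polynomial by unique factorization. Next, $(A+B)p_k=p_{k+1}+AB\,p_{k-1}$, and $p_k>0$ off the origin for even $k$. So $A+B$ is rational. Moreover, $p_k$ is a monic polynomial in $A+B$ whose coefficients are polynomials in $AB$. Since $\R[x_1,\dots,x_d]$ is integrally closed, $A+B$ is a polynomial.

By homogeneity, $A+B$ is a linear form and $-AB$ is a positive definite quadratic form. As $1-B>0$,
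\[
K=\{(1-A)(1-B)\ge0\}=\{-AB+(A+B)\le1\},
\]
which is an ellipsoid.
\end{proof}

\begin{lemma}\label{le:rigid}
Let $K\subset\R^d$ be compact and convex with nonempty interior. Let $\nu_1,\nu_2,\dots$ be finite positive measures with compact supports whose Laplace transforms $F_j$ all satisfy $\{F_j\le1\}=K$. Suppose that, for some $R_j\to\infty$ and some continuous function $\lambda_0$ on $\Sph$,
\begin{equation}\label{eq:shell}
\sup_{v\in\operatorname{supp}\nu_j}\big|\,\|v\|-R_j-\lambda_0(v/\|v\|)\,\big|\longrightarrow0 .
\end{equation}
Then $K$ is an ellipsoid.
\end{lemma}

\begin{proof}
If $d=1$, then $K$ is an interval. Let $d\ge2$. The Hessian of $F_1$ is positive definite, since otherwise $\nu_1$ would be carried by a linear hyperplane and $K$ would contain a line. So $\partial K$ is connected and real analytic, with positive principal curvatures.

\medskip\noindent\emph{Step 1: a central limit theorem.}
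Fix $n\in\Sph$. Put $a=a(n)$ and $\rho_j=R_j+\lambda_0(n)$. Since $F_j(a)=1$, the measure $e^{\ip va}d\nu_j(v)$ is a probability. Let $V_j$ have this law, and write $V_j=U_jn+Z_j$ with $Z_j\perp n$. By \eqref{eq:shell}, $U_j\le\rho_j+C$ for a constant $C$.

Near $a$, the boundary of $K$ consists of the points $a+t-g(t)n$ with $t\perp n$. Here $g\ge0$ and $g(t)=\frac12\ip{Ht}t+O(\|t\|^3)$, where $H$ has eigenvalues $\kappa_1,\dots,\kappa_{d-1}>0$. For small $t$ and small $s\ge0$, independently of $j$, we thus have
\begin{equation}\label{eq:wald}
\E\,e^{\ip t{Z_j}-g(t)U_j}=1,\qquad \E\,e^{-sU_j}=F_j(a-sn)\le1 .
\end{equation}
Fix $w\perp n$ and take $t=t_j=w/\sqrt{\rho_j}$. The identity in \eqref{eq:wald} gives
\begin{equation}\label{eq:mgf}
\E\,e^{\ip w{Z_j}/\sqrt{\rho_j}}\le e^{(\rho_j+C)g(t_j)}=O(1).
\end{equation}
So $Z_j/\sqrt{\rho_j}$ is tight. As $\|V_j\|/\rho_j\to1$, it follows that $|U_j|/\rho_j\to1$ in probability. The inequality in \eqref{eq:wald} excludes the negative sign, so $U_j/\rho_j\to1$ in probability.

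The variables $e^{\ip{t_j}{Z_j}-g(t_j)U_j}$ are bounded in $L^2$. This follows from the Cauchy--Schwarz inequality, from \eqref{eq:mgf} with $4w$, and from \eqref{eq:wald} with $s=4g(t_j)$. We may therefore pass to the limit in the identity. Every limit $Z$ in law of a subsequence of $Z_j/\sqrt{\rho_j}$ satisfies $\E e^{\ip wZ}=e^{\ip{Hw}w/2}$. Hence $Z_j/\sqrt{\rho_j}$ converges in law to $Z\sim\mathcal N(0,H)$.

\medskip\noindent\emph{Step 2: the complex normals.}
Since $V_j/\|V_j\|\to n$ in probability, \eqref{eq:shell} gives $\|V_j\|-\rho_j\to0$ in probability. Also $\|V_j\|-U_j=\|Z_j\|^2/(\|V_j\|+U_j)$ when $U_j>0$. So $\rho_j-U_j$ converges in law to $\|Z\|^2/2$. It is bounded below by $-C$. For $\re\zeta\ge0$ we deduce that
\[
e^{-\zeta\rho_j}F_j(a+\zeta n)=\E\,e^{-\zeta(\rho_j-U_j)}\longrightarrow\prod_{i=1}^{d-1}(1+\kappa_i\zeta)^{-1/2}.
\]
If $\re\zeta>0$, then $|F_j(a+\zeta n)|\to\infty$. If $\re\zeta=0$ and $\zeta\ne0$, then $|F_j(a+\zeta n)|$ has a limit smaller than $1$. In both cases
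\begin{equation}\label{eq:avoid}
F_j(a(n)+\zeta n)\ne1\quad\text{for some }j .
\end{equation}

\medskip\noindent\emph{Step 3: a common factor.}
The connected set $\partial K$ consists of regular points of $\{z\in\C^d:F_1(z)=1\}$. So it lies in one irreducible component $\mathcal V$ of this hypersurface. Near a point of $\partial K$, the set $\mathcal V$ is the graph of a holomorphic function of $d-1$ variables, and $\partial K$ is the part of the graph over the real points. Each $F_j-1$ vanishes on $\partial K$. It therefore vanishes on an open piece of $\mathcal V$, and so on all of $\mathcal V$. By \eqref{eq:tube} and \eqref{eq:avoid}, $\mathcal V$ does not meet $\inte K+i\R^d$, and it contains no point $a(n)+\zeta n$ with $\re\zeta\ge0$ and $\zeta\ne0$.

The function $F_1-1$ has exponential type. By Jensen's formula, the area of $\mathcal V$ in the ball of radius $r$ grows at most polynomially in $r$. By the theorem of Lelong and Stoll \citep[Chapter 3]{LG1986}, a complex hypersurface of $\C^d$ with polynomial area growth is the zero set, with multiplicity one, of an entire function $G$ of finite order. On $\partial K$, the differential of $G$ is nonzero and vanishes in the tangential directions. So the normal derivative of $G$ is nonzero there, and Lemma~\ref{le:ell} applies.
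\end{proof}

\subsection{Proof of Theorem~\ref{th:1}}

Write $\Delta=\one_{\{Q>t\}}$. The sequences $b\theta/\varepsilon$ are dense in $l_2(\mathbb N^*)$, and Type-II errors are continuous. So the assumption gives
\begin{equation}\label{eq:closure}
h_\psi\le\beta\quad\text{on the closure of }\{h_\Delta<\beta\}\text{ in }l_2(\mathbb N^*).
\end{equation}
Merging the terms with $w_k=0$, we may write
\[
Q=u_0X_0+\sum_{k\ge1}\big(w_k(X_k^2-1)+u_kX_k\big),\qquad u_0>0,\quad w_k>0 .
\]
The index $0$ may be absent, in which case every mention of it below is dropped. The sum may be finite or empty. Let $Q_n$ be the partial sum up to index $n$, and let $E_n$ be the span of the corresponding $e_k$. For $v\in E_n$, the number $\delta_n=\E_v|Q-Q_n|$ does not depend on $v$, and $\delta_n\to0$.

Under any $\PP_v$, the first term of $Q$ is independent of the others. It lies in an interval of length $s\le1$ with probability at most $C\sqrt s$, where $C$ does not depend on $v$. Hence $Q$ has no atoms, and there is $s>0$ with $\PP_v(t-s\le Q\le t)\le\beta/2$ for all $v$. Consequently
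\begin{equation}\label{eq:kappa}
h_\Delta(v)\ge\beta\quad\Longrightarrow\quad\E_v(t-Q)_+\ge\kappa:=s\beta/2 .
\end{equation}

Let
\[
C_n=\{v\in E_n:\ \ip v{e_0}\ge0,\ h_\Delta(v)\ge\beta\},\qquad M_n=\max_{C_n}\,h_\psi/h_\Delta .
\]
The set $C_n$ is compact, because $Q\to+\infty$ in $\PP_v$-probability as $v\to\infty$ in $E_n\cap\{\ip v{e_0}\ge0\}$. It contains $0$, where $h_\psi\ge1-\alpha=h_\Delta$. So $1\le M_n\le1/\beta$, and $M_n$ is nondecreasing in $n$. Put $g_n=(1-\psi)-M_n(1-\Delta)$. Then $|g_n|\le1/\beta$, and
\begin{equation}\label{eq:key}
g_n\,(Q-t)=|\Delta-\psi|\,|Q-t|+(M_n-1)(t-Q)_+ .
\end{equation}

Choose a maximizer $v_n$, and take $v_n=0$ if $M_n=1$. We claim that $h_\Delta\ge\beta$ near $v_n$. If $M_n=1$, this holds because $h_\Delta(0)>\beta$. If $M_n>1$, then $h_\psi(v_n)>\beta$, and it follows from \eqref{eq:closure}. Thus $v\mapsto\E_vg_n=h_\psi(v)-M_nh_\Delta(v)$ has a local maximum equal to $0$ at $v_n$, relative to $E_n\cap\{\ip v{e_0}\ge0\}$. Lemma~\ref{le:max} gives $\E_{v_n}[g_n(Q_n-t)]\le0$. With \eqref{eq:kappa} and \eqref{eq:key}, we obtain
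\[
\E_{v_n}\big[|\Delta-\psi|\,|Q-t|\big]+\kappa(M_n-1)\le\delta_n/\beta .
\]
So $M_n\to1$, and by monotonicity $M_n=1$ for all $n$. Then $v_n=0$ for all $n$. Letting $n\to\infty$ gives $\E_0[|\Delta-\psi|\,|Q-t|]=0$. Since $Q$ has no atoms, $\psi=\Delta$ almost everywhere. \qed

\subsection{Proof of Proposition~\ref{pr:exp}}

The ratio $E_v(1-\psi)/E_v(1-\Delta)$ is continuous on $\bar U$. It is at least $1$ at the origin and at most $1$ on $\partial U$. So its maximum $M\ge1$ is attained at some $v^*\in U$. Apply Lemma~\ref{le:max} to $g=(1-\psi)-M(1-\Delta)$ and to the polynomial $q-t$. Identity \eqref{eq:key}, with $q(X)$ and $M$ in place of $Q$ and $M_n$, gives $E_{v^*}[|\Delta-\psi|\,|q(X)-t|]=0$. \qed

\subsection{Proof of Proposition~\ref{pr:bayes}}

Let $T=\{v\in\R^d:h_\Delta(v)\le\beta\}$. It is closed and does not contain $0$. If $T$ is empty, there is no prior on the contour and any $\chi^2$ test of size $\alpha$ has a larger maxiset. All assertions then hold. Otherwise apply Lemma~\ref{le:lfp} with $w=\beta$.

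In case (i), $MS_\beta(\Delta)\subset MS_{\beta'}(\psi)$ for some $\beta'<\beta$. So $MS_\beta(\psi)$ contains an open neighbourhood of $MS_\beta(\Delta)$. The latter is a nonempty proper closed subset of a connected space. Hence $MS_\beta(\psi)$ is strictly larger, and $\Delta$ is not $\beta$-maximal.

In case (ii), $\Delta$ is most powerful against a prior $\pi$ on the contour. Whenever this is so, a level-$\alpha$ test $\psi$ with $MS_\beta(\Delta)\subset MS_\beta(\psi)$ has $\int h_\psi\,d\pi\le\beta$, so it is also most powerful. The likelihood ratio depends only on $x_1,\dots,x_d$ and has null level sets. Thus $\psi=\Delta$, and $\Delta$ is $\beta$-maximal. \qed

\subsection{Proof of Theorem~\ref{th:2}}

Theorem~\ref{th:1} shows that (a) implies (b), which implies (c). Proposition~\ref{pr:exp} shows that (a) implies (d). We now assume (c) or (d), and prove (a).

\medskip\noindent\emph{Reduction to a compact region.}
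Under (c), apply Lemma~\ref{le:lfp} as in the previous proof, along a sequence $\beta_j\to0$. Under (d), apply it with $w=h_\Delta$ and $T=\{b\theta/\varepsilon:\theta\in\R^d,\|\theta\|=r_j\}$, where $r_j\to\infty$. Case (i) is excluded each time. So $\Delta=\one_{\{F_j>1\}}$ has size $\alpha$, where $F_j$ is the Laplace transform of a measure $\nu_j$. This measure is carried by $\{h_\Delta=\beta_j\}$ under (c), and by $T$ under (d). The closed convex sets $\{F_j\le1\}$ have positive measure and agree almost everywhere, so they are equal to one set $K\neq\R^d$.

The recession cone $E=\{e:K+e\subset K\}$ is a linear subspace. This is clear if $K$ is bounded or symmetric. Suppose that $\Delta$ is unbiased and $e\in E$. Then $K\subset K-e$, while $\PP_0(K-e)=h_\Delta(e)\le\PP_0(K)$. So $K-e=K$, and $-e\in E$.

Each $F_j$ is bounded on a line in any direction $e\in E$. Hence $\nu_j$ is carried by $E^\perp$. Both $K$ and $h_\Delta$ are invariant under $E$, and $K\cap E^\perp$ is compact. We may thus replace $\R^d$ by $E^\perp$ and assume that $K$ is compact. It remains to show that $K$ is an ellipsoid.

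\medskip\noindent\emph{Under (d).}
There is an invertible matrix $M$ such that each $\nu_j$ is carried by $\{\|Mv\|=r_j\}$. The change of variables $v\mapsto Mv$, $x\mapsto(M^\top)^{-1}x$ preserves $\ip vx$. Lemma~\ref{le:rigid} then applies with $\lambda_0=0$.

\medskip\noindent\emph{Under (c).}
Let $\delta=\delta(v)$ be the distance from $v$ to $K$, and let $x_v$ be the nearest point. Suppose that $\delta\ge1$. The set $K$ lies in a half-space at distance $\delta$ from $v$. It also contains $x_v+(K-x_v)/\delta$, which has volume $\delta^{-d}\operatorname{vol}K$ and lies within distance $\delta+\operatorname{diam}(K)/\delta$ of $v$. So, for a constant $c>0$,
\[
c\,\delta^{-d}e^{-\delta^2/2}\le h_\Delta(v)\le e^{-\delta^2/2}.
\]
Put $R_j=\sqrt{2\log(1/\beta_j)}$. The contours $\{h_\Delta=\beta_j\}$ are compact and eventually leave every bounded set. On them, the two bounds give $\delta(v)=R_j+O(R_j^{-1}\log R_j)$ uniformly. Finally, with $\lambda_0(n)=\max_{x\in K}\ip xn$,
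\[
\delta(v)=\min_{x\in K}\|v-x\|=\|v\|-\lambda_0(v/\|v\|)+O(1/\|v\|).
\]
So \eqref{eq:shell} holds, and Lemma~\ref{le:rigid} applies. \qed

\subsection{Proof of Proposition~\ref{pr:IPDP}}

Both tests are quadratic. By Theorem~\ref{th:1}, an inclusion in either direction forces their acceptance regions to coincide. This happens exactly when $D=D'$ and the weights $b_1^{-2},\dots,b_D^{-2}$ are equal. \qed

\subsection{Proof of Proposition~\ref{pr:not}}

Suppose that the test is $\beta$-maximal. In items 1 and 2, its acceptance region is then $K=\{F\le1\}$ with $F$ as in \eqref{eq:F}.

\medskip\noindent\emph{Item 1.}
Let $c$ be the threshold, and restrict $F$ to the plane of the first two coordinates. The curve $\|x\|_p=c$ must be regular and real analytic. This excludes $p=1$ and $p=\infty$. For other $p$, it forces $p$ to be an even integer, as one sees at $(c,0)$. Let $p\ge4$ be even. Then $F=1$ on the whole irreducible complex curve $z_1^p+z_2^p=c^p$. This curve contains $(ce^{2\pi i/p},0)$, whose real part lies in $\inte K$. This contradicts \eqref{eq:tube}.

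\medskip\noindent\emph{Item 2.}
The product of the $q_i$ vanishes on the connected real analytic manifold $\partial K$. So one factor $q_i$ vanishes on all of it. Then $\inte K$ is both open and closed in the connected set $\{q_i<0\}$. Hence $K=\{q_i\le0\}$, which was excluded.

\medskip\noindent\emph{Item 3.}
Let $\mathcal B$ be the space of continuous functions on $[0,1]$ that vanish at both ends, with the Schauder coefficients as coordinates. Let $W$ be the Brownian bridge. The test accepts on the open ball $K=\{\sup|Y|<c\}$. So $h_\Delta$ is lower semicontinuous on $\mathcal B$, and $T=\{v\in\mathcal B:h_\Delta(v)\le\beta\}$ is closed.

Apply Lemma~\ref{le:lfp} with $w=\beta$. Case (i) contradicts maximality, as in the proof of Proposition~\ref{pr:bayes}. So $\Delta$ is most powerful against $\PP_\pi$, for a probability $\pi$ on $\mathcal B$ with $h_\Delta=\beta$ $\pi$-almost everywhere. Let $L$ be the density of the absolutely continuous part of $\PP_\pi$ with respect to $\PP_0$. By the Neyman--Pearson lemma, there is a finite $t$ such that
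\begin{equation}\label{eq:NP}
\PP_\pi\le t\,\PP_0\ \text{ on }K,\qquad L\ge t\quad\PP_0\text{-almost everywhere off }K .
\end{equation}
We have $t>0$, since $\PP_\pi(K)=\beta$.

Draw $v$ from $\pi$ and observe $v+W$. Take two tents $\phi_k$ and $\phi_l$ whose supports do not overlap. Put $u=(v_k,v_l)$, and let $x'$ be the observed coordinates other than $x_k$ and $x_l$. The noise in these two coordinates is independent of $(v,x')$. So $L=L'(x')F_{x'}(x_k,x_l)$, where $L'$ is the density of the absolutely continuous part of the law of $x'$ and
\[
F_{x'}(z)=\E\big[e^{\ip uz-\|u\|^2/2}\,\big|\,x'\big],\qquad z\in\R^2 .
\]
The section of $K$ at $x'$ is a bounded open rectangle, possibly empty. For $\PP_0$-almost every $x'$ with a nonempty section, \eqref{eq:NP} shows that $F_{x'}$ is constant on the boundary of the rectangle. Its second derivatives along the sides vanish, so the conditional law of $u$ is the point mass at $0$. By the first part of \eqref{eq:NP}, the exceptional values of $x'$ carry no $\PP_\pi$-mass inside $K$. Hence
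\[
\beta\,\pi(u\ne0)=\PP(v+W\in K,\ u\ne0)=0 .
\]

Every tent other than $\phi_1$ belongs to such a pair. So $\pi$ is carried by the nonzero multiples of $\phi_1$, and $L$ is a nonconstant analytic function of $x_1$. By \eqref{eq:NP}, $K$ agrees $\PP_0$-almost everywhere with a set that depends only on $x_1$. This is impossible, because $\PP_0(K)>0$ and $x_2$ is bounded on $K$. \qed

\end{document}
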